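# The Value of a Pilot Study: Minimax Policy Optimization for Personalized Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A health program can run a randomized pilot, predict from it how much one more intervention would help each patient, and ration a daily budget using those predictions. Baek et al. (2023) proposed this approach and compared it with the optimal policy for two-state patients with additive rewards. We determine what fraction of the optimal improvement over doing nothing these predictions can secure, for arbitrary patient dynamics in which interventions do no harm. The answer is an explicit function $\alpha(\rho,\kappa)$. Here $\rho$ is the pilot's intervention volume relative to the deployment budget, and $\kappa$ bounds how much earlier interventions amplify later ones. A simple model-free policy attains this fraction uniformly over horizons, population sizes and state spaces. It does so for every budget in one parameter regime, and as the budget grows in the other. No algorithm does better, even with exact predictions, unlimited computation and $\exp(T^{1/9})$ repetitions of a pilot of length $T$. Under diminishing returns with a pilot run at deployment capacity, the fraction is $(3-\sqrt5)/2\approx0.382$.

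## 1. Introduction

Adherence programs can usually contact only a small share of their patients each day. A contact may change behavior for weeks, so choosing whom to contact is a dynamic allocation problem. Three features make it difficult.

1. **No trusted model of behavior exists.** A patient's response can depend on the entire record of past behavior and outreach.
2. **Interventions interact.** One call may make the next redundant. It may also make the next more valuable, as when health benefits appear only after sustained adherence.
3. **The evidence comes from a different policy.** A pilot measures the effect of a call *followed by more of the pilot*. The deployed program follows up differently, often with fewer staff per patient.

These features lead to our question: *If a pilot predicted the effect of every intervention perfectly, how much of the achievable improvement could a program guarantee, and with what policy?*

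### 1.1 What Can One Step of Policy Iteration Offer?

The policy $\mathsf{DecompPI}$ of Baek et al. (2023) serves the patients with the largest predicted effects. For two-state patients, they prove that it earns a fraction $1/(2(1+\gamma\bar M))$ of the optimal improvement. Here $\gamma$ is the pilot's intervention probability, and $\bar M$ grows as patients become more persistent. For general patients, they show that it is no worse than a randomized pilot that fits the budget on average. They list richer dynamics and non-additive outcomes as open directions.

Ranking alone cannot handle these extensions. Suppose deployment has half the pilot's capacity and an intervention can double the value of later ones. Then $\mathsf{DecompPI}$ may earn a vanishing fraction of the optimal improvement, even with exact predictions (Proposition 1). It keeps choosing calls whose value relies on follow-up that it never provides.

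### 1.2 This Paper

Our first contribution is a policy, $\mathsf{AnchorPI}$ (Section 3). It enrolls a random cohort, continues a thinned version of the pilot there, and spends the remaining budget by rank. It needs the same predictions as $\mathsf{DecompPI}$.

Our second and main contribution is a matching pair of bounds (Section 4). $\mathsf{AnchorPI}$ earns an explicit fraction $\alpha(\rho,\kappa)$ of the optimal improvement, up to a term that is zero or vanishes with the budget. No learner can guarantee more. The impossibility result uses no complexity assumption. In the example above, the best possible fraction is $1/9$.

Our third contribution is to verify the assumptions for history-dependent adherence and for S-shaped health outcomes (Section 5).

## 2. Literature Review

### 2.1 Known Model

Our system is a restless bandit (Whittle 1988), and solving one exactly is PSPACE-hard (Papadimitriou and Tsitsiklis 1999). Constant-factor approximations exist for structured classes (Guha et al. 2010); see Niño-Mora (2026) for a survey. These algorithms require the transition probabilities, which our learner does not have.

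### 2.2 Unknown Model

The closest work is Baek et al. (2023). We adopt their system model, their intervention values and their improvement benchmark. Brandfonbrener et al. (2021) and Laidlaw et al. (2023) document how well a single improvement step can work. Chen and Peng (2025) bound the error of decomposing value functions across agents. Our Lemma A1 is the performance-difference identity of Kakade and Langford (2002), who also mix an improved policy with its predecessor.

Wang et al. (2021) and Foster et al. (2022) prove lower bounds for offline learning to small additive error. They do not identify which multiplicative guarantees remain possible. To our knowledge, no earlier published work does so in this setting.

### 2.3 Submodular Allocation

Greedy allocation earns one half of the optimum for submodular objectives (Fisher et al. 1978). Chan and Farias (2009) and Udwani (2024) give stochastic versions, and Lehmann et al. (2006) allow bounded complementarity through a parameter similar to our $\kappa$. Mirrokni and Vetta (2004) obtain one third from a single round of best responses with an arbitrary start. Like these works, we bound the optimum by a union of allocations.

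Kapralov et al. (2013) show that efficient online algorithms cannot beat one half unless NP = RP. Our hard instance borrows the idea of successive blocks that hide good elements among decoys from Feldman et al. (2020). Its concealment from random samples is in the spirit of Balkanski et al. (2017). The new issue is that predictions include the pilot's future actions, which can both mask and inflate the worth of an intervention.

## 3. Full Model and Policy

All proofs are in the E-companion.

### 3.1 Model

There are $N$ patients, $T$ days and an integer daily budget $1\le B\le N$. Patient $i$ has finitely many states and evolves as
$$S_{i,t+1}=\phi_{it}(S_{it},A_{it},\xi_{it}),$$
where $A_{it}=1$ denotes an intervention, or *call*. The noises $\xi_{it}$ are independent of each other and of the initial states. The patient earns $R_{it}(S_{it},A_{it})$ on day $t$. A state may record the whole history, so non-additive outcomes are included.

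A policy observes the states and makes at most $B$ calls per day. A policy's name also denotes its expected total reward. $\mathsf{OPT}$ is an optimal policy for the known model, and $\mathsf{NULL}$ never calls.

**The pilot.** The policy $\mathsf{RAND}$ calls each patient on each day independently with probability $\gamma\in(0,1)$. It need not respect the budget. Its *load* is
$$\rho=\gamma N/B .$$
Let $q_{it}(s,a)$ be patient $i$'s expected reward from day $t$ onward, starting from state $s$ and action $a$ and then following $\mathsf{RAND}$. The *intervention value* is $z_{it}(s)=q_{it}(s,1)-q_{it}(s,0)$. $\mathsf{DecompPI}$ calls up to $B$ patients with the largest positive values.

**Interactions.** A *schedule* $A=(A_t)$ is a random sequence of actions for one patient. It may depend on other patients and on outside randomization. Schedules that we compare share the same noise and are jointly non-anticipating: the day-$t$ noise is independent of everything determined up to and including the day-$t$ actions. Write $v_i(A)$ for the expected total reward under $A$, and $z^A_{it}$ for the intervention value at the state reached on day $t$.

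**Definition 1.** Let $\kappa\ge1$. An instance belongs to $\mathcal C(\rho,\kappa)$ if its pilot has load $\rho$ and, for every patient and all schedules $A\le A'$:

- *(No harm)* $v_i(A)\le v_i(A')$.
- *(Synergy at most $\kappa$)* $z^{A'}_{it}\le\kappa\,z^{A}_{it}$ almost surely, for every $t$.

The case $\kappa=1$ is diminishing returns.

**Learners.** A *learner* receives $N,T,B,\gamma,\kappa$, the reward functions, the exact functions $q_{it}$, and $n$ independent runs of the pilot on the whole system. It then controls a fresh run under the budget. It may randomize, adapt to everything it observes and use unlimited computation. It is not given the transition maps.

### 3.2 Anchored Policy Iteration

For $b>0$, define
$$\theta=\frac{b}{\kappa(1+b)},\qquad a=1-\frac{1-\theta}{\kappa},\qquad f=\min\Big\{1,\frac1{\rho a+b}\Big\},\tag{1}$$
and let
$$\alpha(\rho,\kappa)=\max_{b>0}\ f\theta .\tag{2}$$
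$\mathsf{AnchorPI}$ uses the maximizing $b$ and has three components.

1. **Cohort.** Before day 1, choose a uniformly random set $G$ of $\lfloor fN\rfloor$ patients. Only these patients are called.
2. **Floor.** Each day, give every patient in $G$ a call probability of $a\gamma$.
3. **Ranking.** Distribute a further probability mass of $bB|G|/N$ over $G$ in decreasing order of $z_{it}(S_{it})$. Raise each probability to one before moving on, and discard any surplus.

The resulting probabilities $x_{it}$ sum to at most $fB(\rho a+b)\le B$. To implement them, lay intervals of lengths $x_{it}$ end to end from zero and draw $u$ uniformly from $[0,1)$. Call the patients whose intervals contain one of $u,u+1,\dots,u+B-1$. This gives the required probabilities and never exceeds the budget.

### 3.3 Intended Usage and Design Choices

A program would estimate $z$ from its pilot, choose an upper bound $\kappa$, and compute the parameters in (1).

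**Design choice (a): The floor.** An early call can appear worthless because the pilot's later calls would have done its job. It can also appear valuable only because the pilot would have followed it up. Keeping part of the pilot protects against both errors. The random calls are not used for learning.

**Design choice (b): The cohort.** With strong synergy or a heavy pilot, the floor becomes too expensive to give to everyone. The policy then serves fewer patients at a higher intensity.

Without these protections, there may be no guarantee at all.

**Proposition 1.** *If $\rho(1-1/\kappa)\ge1$, then for every $B$ the infimum of $(\mathsf{DecompPI}-\mathsf{NULL})/(\mathsf{OPT}-\mathsf{NULL})$ over $\mathcal C(\rho,\kappa)$ is zero.*

## 4. Theoretical Guarantees

### 4.1 Performance Guarantee

We first put (2) in closed form.

**Proposition 2.** *Let $\sigma=\rho(1-1/\kappa)$. Let $b_0$ solve $\rho a+b=1$ if $\sigma<1$, and let $b_0=0$ otherwise. The maximizer in (2) is $b=\max\{b_0,\sqrt\sigma\}$, and*
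$$\alpha(\rho,\kappa)=\frac{1+b^2-\sigma}{\kappa(1+b)^2+\rho/\kappa}.\tag{3}$$
*Every patient is enrolled, meaning $f=1$, exactly when $b_0\ge\sqrt\sigma$.*

**Theorem 1 (Main Result).** *Fix $\rho>0$, $\kappa\ge1$ and $B\ge1$.*

*(a) On every instance in $\mathcal C(\rho,\kappa)$ with budget $B$,*
$$\mathsf{AnchorPI}-\mathsf{NULL}\ \ge\ \Big(\alpha(\rho,\kappa)-\frac3{\sqrt B}\Big)(\mathsf{OPT}-\mathsf{NULL}).$$
*When $f=1$, the term $3/\sqrt B$ can be removed.*

*(b) For every $\varepsilon>0$, there are arbitrarily large $N$ and $T$ with the following property. For every learner $\mathsf{ALG}$ using at most $\exp(T^{1/9})$ pilot runs, some instance in $\mathcal C(\rho,\kappa)$ with these $N,T,B$ has*
$$\mathsf{ALG}-\mathsf{NULL}\ <\ \big(\alpha(\rho,\kappa)+\varepsilon\big)(\mathsf{OPT}-\mathsf{NULL}).$$

When $\kappa=1$, we have $\sigma=0$, $f=1$ and $b^2+\rho b=1$. The two bounds then meet at every budget.

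**Corollary 1 (Diminishing returns).** *For every $B$, the best fraction that can be guaranteed on $\mathcal C(\rho,1)$, in the sense of Theorem 1, is*
$$\alpha(\rho,1)=\frac{2}{2+\rho+\sqrt{\rho^2+4}} .$$

| Load $\rho$ | Synergy $\kappa$ | Fraction $\alpha$ | Share of patients enrolled | Share of budget spent on the floor |
|---|---|---|---|---|
| $\to0$ | any | $1/(2\kappa)$ | 1 | 0 |
| 1 | 1 | 0.382 | 1 | 0.382 |
| 2 | 1 | 0.293 | 1 | 0.586 |
| 1 | 2 | 0.158 | 0.763 | 0.460 |
| 2 | 2 | 1/9 | 4/9 | 5/9 |

Three points help interpret the theorem. First, the guarantee does not depend on the horizon, the state space or how quickly patients forget their past.

Second, the factor one half that Baek et al. obtain as $\gamma\to0$ reappears here as $\rho\to0$ with $\kappa=1$. For general patients, it is a limit on every learner.

Third, the obstacle in (b) is a lack of information. The hard patients are deterministic and respond best to sustained outreach in hidden windows. A uniform pilot almost never supplies enough calls in a window to reveal it.

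### 4.2 Robustness to Estimation Error

**Theorem 2.** *Suppose $\mathsf{AnchorPI}$ ranks by nonnegative estimates $\hat z_{it}$. Suppose their mean squared error at the states visited in deployment, averaged over days and enrolled patients, is at most $\epsilon^2$. Then Theorem 1(a) holds after subtracting $\epsilon T\sqrt{2BN}$ from the right side.*

Thus accurate prediction suffices for the guarantee. If the deployment's state distribution has bounded density relative to the pilot's, the error is controlled by the regression error on pilot data. Such a coverage bound does not by itself allow a learner to exceed $\alpha$ with a sample size independent of the state space (Remark A1).

## 5. Special Cases: Treatment Adherence

A function of binary variables is *monotone submodular* if its increment in each variable is nonnegative and nonincreasing in the other variables.

**Proposition 3.** *The following patients satisfy Definition 1 for every $\gamma$.*

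*(a) (Non-additive outcomes.) The patient moves from non-adherent to adherent with probability $p+\tau A_t$, and back with probability $g$. The parameters are nonnegative, may vary by day, and satisfy $p+g+\tau\le1$. The reward is $h(X)$, where $X$ counts adherent days and*
$$0\le h(k'+1)-h(k')\le\kappa\,[h(k+1)-h(k)]\qquad\text{for all }k\le k'.$$

*(b) (History dependence, with $\kappa=1$.) Each day's adherence probability is a monotone submodular function of all calls so far and all earlier adherence indicators. The reward is a monotone submodular function of the complete record.*

In (a), a linear or concave increasing $h$ gives $\kappa=1$. For an S-shaped dose-response curve, $\kappa$ is the ratio of the steepest slope to the initial slope. Different patients may follow different models.

For linear $h$, Corollary 1 and the bound of Baek et al. are incomparable. Theirs is larger when $\gamma\bar M$ is small, and it does not need $p+g+\tau\le1$. Ours does not deteriorate as patients become persistent.

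## 6. Conclusions, Implications, and Future Directions

When interventions do no harm, the worst-case value of a pilot's predictions is governed by its load and by the synergy between interventions. A ranking policy with a random floor and a cohort attains that value, exactly or in the large-budget limit.

### 6.1 Managerial Implications

Predicted effects depend on the service level under which they were measured. A program that expands with fewer staff per patient should be cautious about using the pilot's ranking unchanged, especially when outcomes require sustained adherence.

A heavier pilot also has a cost. It gives more data about calls, but it lowers the guarantee available from its predictions.

### 6.2 Limitations and Future Directions

Theorem 1(b) is a worst case over a broad class, and narrower models may allow better guarantees. When $f<1$, the exact value at a fixed small budget remains open. A sharp adherence threshold does not satisfy Proposition 3(a) for any finite $\kappa$. We do not cover harmful interventions or pilots that react to patient behavior, and we have not tested the policy on field data.

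---

# E-companion

## A1. Proof of Theorem 1(a) and Theorem 2

We express rewards through intervention values, couple three policies, and then bound the policy and the optimum by the same two quantities.

Replace $f$ by $\lfloor fN\rfloor/N$. This lowers $f\theta$ by at most $1/B$ and changes nothing when $f=1$. If the new $f$ is zero, then $\alpha\le1/B$ and the claim is trivial.

### Step 1: A reward identity

**Lemma A1.** *Let $\bar v_i$ be patient $i$'s expected reward under $\mathsf{RAND}$. For every schedule $A$,*
$$v_i(A)-\bar v_i=\mathbb E\sum_t(A_t-\gamma)z^A_{it}.\tag{A1}$$
*Under no harm, $z^A_{it}\ge0$ almost surely.*

*Proof.* Drop the index $i$. Let $u_t(s)=\gamma q_t(s,1)+(1-\gamma)q_t(s,0)$ and $u_{T+1}=0$. Then $(A_t-\gamma)z_t(S_t)=q_t(S_t,A_t)-u_t(S_t)$. This is the conditional mean of $R_t+u_{t+1}(S_{t+1})-u_t(S_t)$, and summing over $t$ gives (A1).

Now take two schedules that follow $A$ before day $t$ and share fresh pilot coins after it. On day $t$, the first does not call, and the second calls exactly when $z^A_t<0$. The second value minus the first is $\mathbb E\min\{z^A_t,0\}$, which must be nonnegative. ∎

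### Step 2: Coupling

Run $\mathsf{AnchorPI}$ and a deterministic optimal policy on the same noise. Denote their actions by $A_{it}$ and $O_{it}$, and let $O_t$ be the set the optimal policy calls. For $i\in G$, write $x_{it}=a\gamma+y_{it}$, where $y_{it}\ge0$ is the mass assigned by ranking.

For $i\in G$, construct pilot coins $P_{it}$ using extra randomness:

- If $x_{it}\ge\gamma$, let $P_{it}=A_{it}\cdot\mathrm{Bern}(\gamma/x_{it})$.
- Otherwise, let $P_{it}=A_{it}\vee\mathrm{Bern}\big((\gamma-x_{it})/(1-x_{it})\big)$.

Given $G$, the past and $O_t$, the coin $P_{it}$ has mean $\gamma$, and $A_{it}\vee P_{it}$ has mean $\max\{x_{it},\gamma\}$. For $i\notin G$, use fresh coins. For each fixed $i$, the sequence $(P_{it})_t$ is then i.i.d. and independent of $G$, the initial states and all the noise.

Define
$$Y=\mathbb E\sum_t\sum_{i\in G}y_{it}z^A_{it},\qquad Z=f\,(\mathsf{RAND}-\mathsf{NULL})=\gamma\,\mathbb E\sum_t\sum_{i\in G}z^0_{it}.$$
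The superscript $0$ denotes the schedule with no calls, and the last equality is (A1).

### Step 3: The policy's improvement

By (A1), the synergy bound $z^A\le\kappa z^0$, and (1),
$$\mathsf{AnchorPI}-\mathsf{NULL}=Z+Y-(1-a)\gamma\,\mathbb E\sum_t\sum_{i\in G}z^A_{it}\ \ge\ Y+\big(1-(1-a)\kappa\big)Z=Y+\theta Z.\tag{A2}$$

### Step 4: The optimal improvement

Let
$$D_i=v_i(O\vee P)-\bar v_i=(1-\gamma)\,\mathbb E\sum_tO_{it}z^{O\vee P}_{it},\qquad D=\sum_iD_i .$$
By Step 2, $D_i$ is unchanged by conditioning on $G$. No harm gives
$$\mathsf{OPT}-\mathsf{NULL}\le D+Z/f.\tag{A3}$$

Fix $G$ and $i\in G$, and let $U=O\vee P\vee A$. No harm and (A1) give
$$D_i\le v_i(U)-\bar v_i=\mathbb E\sum_t\big[(1-\gamma)O_{it}+(1-O_{it})(x_{it}-\gamma)^+\big]z^U_{it}.$$

Let $\omega_t=\min\{1,fB/|O_t\cap G|\}$, with $\omega_t=1$ for an empty intersection. We have $(x_{it}-\gamma)^+\le y_{it}$ and $1-\gamma\le y_{it}+1-x_{it}$. The bracket is therefore at most
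$$y_{it}+\omega_tO_{it}(1-x_{it})+(1-\omega_t)(1-\gamma)O_{it}.$$
Apply $z^U\le\kappa z^A$ to the first two terms and $z^U\le\kappa z^{O\vee P}$ to the third:
$$D_i\le\kappa\,\mathbb E\sum_t\big[y_{it}+\omega_tO_{it}(1-x_{it})\big]z^A_{it}+\kappa(1-\gamma)\,\mathbb E\sum_t(1-\omega_t)O_{it}z^{O\vee P}_{it}.\tag{A4}$$

The ranking rule implies that, on every day,
$$\sum_{i\in G}\omega_tO_{it}(1-x_{it})z^A_{it}\le\frac1b\sum_{i\in G}y_{it}z^A_{it}.\tag{A5}$$
Indeed, if every $x_{it}$ equals one, the left side is zero. Otherwise, let $\lambda\ge0$ be the largest value among enrolled patients with $x_{it}<1$. The left side is at most $\lambda fB$. The ranking has assigned its full mass $bfB$, all of it to values at least $\lambda$. This proves (A5).

It remains to bound the last term of (A4). Fix $O_t$ and $i\in O_t$, and condition on $i\in G$. Then $|O_t\cap G|-1$ is hypergeometric, with mean and variance at most $fB$. Hence
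$$\mathbb E[1-\omega_t\mid O_t,\ i\in G]\le\min\Big\{1,\frac{1+\sqrt{fB}}{fB}\Big\}\le\chi:=\frac2{\sqrt{fB}}.$$
When $f=1$, we have $\omega_t=1$ and take $\chi=0$ instead.

The pair $(O_t,z^{O\vee P}_{it})$ is independent of $G$. Sum (A4) over $i\in G$, average over $G$, and use $\kappa(1+1/b)=1/\theta$. This gives
$$fD\le Y/\theta+\kappa\chi fD.\tag{A6}$$
If $\kappa\chi\le1$, then (A2), (A3) and (A6) yield
$$\mathsf{AnchorPI}-\mathsf{NULL}\ge f\theta(1-\kappa\chi)(\mathsf{OPT}-\mathsf{NULL}).$$
If $\kappa\chi>1$, the same inequality follows from no harm. Since $\kappa\theta<1$, we have $f\theta\kappa\chi\le2/\sqrt B$. Adding the rounding loss proves Theorem 1(a). ∎

### Proof of Theorem 2

Only (A5) uses the ranking, and it now holds for $\hat z$. For the true values it holds with the extra term $\sum_{i\in G}w_{it}|\hat z_{it}-z^A_{it}|$, where $w_{it}=y_{it}/b+\omega_tO_{it}(1-x_{it})$.

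These weights are at most $1+1/b$ and sum to at most $2fB$ each day. By Cauchy–Schwarz, the expected total of the extra terms is at most $f\epsilon T\sqrt{2BN(1+1/b)}$. This total enters the final bound multiplied by $\kappa\theta=b/(1+b)$, so the loss is at most $\epsilon T\sqrt{2BN}$. ∎

## A2. Proof of Theorem 1(b)

Each hard patient has a reservoir of attainable benefit, which leaks unless calls arrive in hidden windows. Some of the benefit a learner collects is realized only through later follow-up. A further hidden window multiplies the benefit by $\kappa$ and makes follow-up unnecessary.

### Step 1: Prescribing intervention values

For each day $t$, let $\zeta_t(A)\ge0$ be any function of a patient's earlier calls. Let the state consist of the call history and a number $\zeta$. The deterministic transition appends the action and sets this number to $\zeta_{t+1}(A)$. The reward is $(A_t-\gamma)\zeta$.

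Under the pilot, every future reward has mean zero. So at every state,
$$q_t(s,A_t)=(A_t-\gamma)\zeta,\qquad z_t(s)=\zeta.$$
The reward functions and $q$-functions thus do not depend on the choice of $(\zeta_t)$, although the learner sees the true intervention value at every state it visits.

The total reward is $F(A)=\sum_t(A_t-\gamma)\zeta_t(A)$. Definition 1 holds if $F$ is nondecreasing and $\zeta_t(A')\le\kappa\zeta_t(A)$ whenever $A\le A'$. A finite family of such instances shares a finite state space. A common shift and scaling puts the rewards in $[0,1]$ without changing any ratio.

### Step 2: The instances

Take $b$ from Proposition 2 and let $\beta=1/(1+b)$. Fix a small $\delta>0$ and let $r$ be a large integer. Asymptotic notation refers to $r\to\infty$ with $\rho,\kappa,B,\delta$ fixed.

Put $J=\lceil\delta^{-1}\log(1/\delta)\rceil$ and $n_0=1$. For $j\ge1$, put
$$w_j=e^{-\delta(j-1)/\beta},\qquad n_j=\lceil r^2\delta w_j/\beta\rceil,\qquad\lambda_j=e^{-\delta/n_j}.$$
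Let $d=\sum_{j=0}^J(n_j+r)$. Summing the geometric series gives
$$1-\delta\le\lim_{r\to\infty} d/r^2\le1+\delta/\beta.\tag{A7}$$

**Calendar.** There are $r^2$ *waves*, each containing $r^3$ *groups* of $B$ patients. Thus $N=Br^5$ and $\gamma=\rho/r^5$. There are $(r+1)r^2$ *periods* of $r^3d$ days, so $T=\Theta(r^8)$.

Wave $k$ has $r$ consecutive *episodes* of $r^2$ periods each, beginning in period $k$. Outside its episodes, $\zeta_t=0$. There are $rN$ patient-episodes in total. At most one wave is in the first period of an episode at any time.

That first period consists of blocks $0,\dots,J$. Block $j$ consists of $r^3$ windows of $n_j+r$ days. The remaining periods of the episode are its *follow-up*.

**Hidden structure.** For each block of each episode, match the wave's groups to the windows uniformly at random, independently across blocks. These matchings specify the instance. They stay fixed across pilot runs and deployment.

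A call in the patient's own window is a *hit*. For one patient-episode, let $k_j$ count the calls in block $j$, and let
$$e_j=(\text{hits in block }j-r)^+\in\{0,\dots,n_j\}.$$

**Reservoir.** Define
$$\Phi_1=1,\qquad\Phi_{j+1}=\Phi_j\lambda_j^{\,k_j+n_j-e_j},\qquad H=\sum_{j=1}^J\Phi_j\big(1-\lambda_j^{k_j}\big).$$
Since $\Phi_{j+1}\le\Phi_j\lambda_j^{k_j}$, we have $0\le H\le1$.

**Follow-up.** The number of follow-up calls under the pilot is binomial with mean $\rho d(1-r^{-2})$. Let $L$ be $1-\delta$ times this mean, and define
$$c(\ell)=\min\{\ell/L,1\},\qquad W=\frac{\beta^2L}{\kappa r^2},\qquad\Gamma=W+\min\{H,(\kappa-1)W\}.$$
Let $\bar c$ be the mean of $c$ under the pilot. A Chernoff bound gives $1-\bar c=e^{-\Omega(r^2)}$.

On follow-up day $t$, let $c_t(\ell)=\mathbb E[c(\ell+1+Q_t)-c(\ell+Q_t)]$, where $Q_t$ counts pilot calls on the later follow-up days. By concavity, $c_t$ is nonincreasing. Let $\ell_t$ count a schedule's follow-up calls before day $t$, and let $\ell$ be their final count. The increments of the conditional mean of $c$ telescope, so
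$$\sum_t(A_t-\gamma)c_t(\ell_t)=c(\ell)-\bar c.$$

**Intervention values.** Set
$$\zeta_t=\begin{cases}\eta&\text{in block }0,\\ \kappa^{e_0}\,\Phi_j\lambda_j^{k}(1-\lambda_j)&\text{in block }j\ge1,\text{ after }k\text{ calls in that block},\\ (1-e_0)\,\Gamma\,c_t(\ell_t)&\text{in the follow-up.}\end{cases}$$

To define the constant $\eta$, let $V$ be $\gamma$ times the sum of $\Phi_j\lambda_j^k(1-\lambda_j)$ over the days of blocks $1,\dots,J$. Let $V_0$ be its value with no calls. Then $V_0\le\gamma r^3\sum_{j=1}^J(n_j+r)\delta/n_j=O(r^{-2})$. Put
$$\eta=\kappa V_0+\kappa W(1-\bar c)=O(r^{-2}).$$

Up to an additive constant, the episode's reward is
$$F=\eta k_0+\begin{cases}H-V+\Gamma\,(c(\ell)-\bar c)&\text{if }e_0=0,\\ \kappa(H-V)&\text{if }e_0=1.\end{cases}\tag{A8}$$
With no calls, $F=-V_0-W\bar c$. We call the excess over this value the episode's *gain*.

### Step 3: The instances lie in $\mathcal C(\rho,\kappa)$

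**Synergy.** Adding a call never decreases $k_j-e_j$. Hence $\Phi_j\lambda_j^k$ and $V$ are nonincreasing in the schedule. In blocks $j\ge1$, only the factor $\kappa^{e_0}$ can grow. In the follow-up, $1-e_0$ and $c_t(\ell_t)$ are nonincreasing, and $\Gamma\in[W,\kappa W]$. The synergy is therefore at most $\kappa$.

**No harm.** Blocks $j,\dots,J$ contribute
$$\Phi_j\Big[1-\lambda_j^{k_j}\big(1-\lambda_j^{n_j-e_j}\psi\big)\Big]$$
to $H$, where $\psi\in[0,1]$ depends only on calls in later blocks. This expression is nondecreasing in $k_j$ and $e_j$. Hence $H$ is nondecreasing in the schedule.

Both branches of (A8) are nondecreasing in $H$, because $\Gamma$ has slope between zero and one and $c-\bar c\ge-1$. Both are also nondecreasing in $k_0$, $\ell$ and $-V$. Finally, a call that changes $e_0$ to one changes $F$ by
$$\eta+(\kappa-1)(H-V)-\Gamma(c(\ell)-\bar c)\ge\eta-\kappa V_0-\kappa W(1-\bar c)=0.$$

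### Step 4: The optimal gain

On each day, call the group that owns the current window, if there is one. This respects the budget and gives $e_j=n_j$ in every block. Then $H=1-\Phi_{J+1}\ge1-e^{-\delta J}\ge1-\delta$. For every choice of matchings, (A8) gives
$$\frac{\mathsf{OPT}-\mathsf{NULL}}{rN}\ge\kappa(1-\delta)+W-o(1).\tag{A9}$$

### Step 5: The learner's gain

Every episode has gain between zero and $\eta k_0+O(1)$. The budget limits the average of $k_0$ over patient-episodes to $r+1$. The terms $\eta k_0$ therefore contribute $o(1)$ on average, and the average gain is always $O(1)$.

**The pilot is uninformative.** In a given run, patient-episode and block, the probability that $e_j>0$ is at most $(d\gamma)^{r+1}=(O(r^{-3}))^{r+1}$. For large $r$, there are at most $\exp(T^{1/9})\le e^r$ runs. A union bound shows that, with probability $1-o(1)$, every $e_j$ in the data is zero.

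On that event, the data equal those obtained from the same pilot coins by setting every $e_j$ to zero. These substitute data are independent of the matchings. Giving them to the learner changes its expected average gain by $o(1)$, so we do so.

**Hits are rare.** A block's matching affects no observation until the block has ended. The learner's calls in that block are therefore independent of its matching, and each is a hit with probability $r^{-3}$. At most $rNd$ calls go to patients in the first period of an episode. The expected fraction of patient-episodes containing a hit is thus at most $d/r^3=o(1)$.

**Episodes without hits.** Let $u_j=\sum_{l=1}^jk_l\delta/n_l$, with $u_0=0$. Then $\Phi_j=w_j^\beta e^{-u_{j-1}}$. The weighted arithmetic–geometric mean inequality gives
$$w^\beta e^{-u}\le\beta w+(1-\beta)e^{-u/(1-\beta)}.$$
Using $n_j\ge r^2\delta w_j/\beta$, we obtain
$$H=\sum_{j=1}^J\int_{u_{j-1}}^{u_j}w_j^\beta e^{-u}\,du\le\frac{\beta^2}{r^2}\sum_{j=1}^Jk_j+(1-\beta)^2.\tag{A10}$$

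By (A8), the gain equals
$$\eta k_0+(V_0-V)+\big(H-(\kappa-1)W\big)^++(\Gamma-W)(1-\bar c)+\Gamma c(\ell).$$
The second and fourth terms total at most $\eta$. The last is at most $\kappa W\ell/L=\beta^2\ell/r^2$. By (A10), the gain is at most
$$\eta(k_0+1)+\big((1-\beta)^2-(\kappa-1)W\big)^++\frac{\beta^2}{r^2}\cdot(\text{calls in the episode}).$$

The learner makes at most $BT=(r+1)Nd$ calls in total. Averaging over the matchings gives
$$\frac{\mathbb E[\mathsf{ALG}-\mathsf{NULL}]}{rN}\le\big((1-\beta)^2-(\kappa-1)W\big)^++\beta^2\frac d{r^2}+o(1).\tag{A11}$$
The error term is uniform over learners.

Now let $r\to\infty$ and then $\delta\to0$. By (A7), $d/r^2\to1$ and $W\to\rho\beta^2/\kappa$. Since $1-\beta=b\beta$ and $b^2\ge\sigma$, the ratio of the right sides of (A11) and (A9) tends to
$$\frac{\beta^2(1+b^2-\sigma)}{\kappa+\rho\beta^2/\kappa}=\alpha(\rho,\kappa),$$
by (3). For small $\delta$ and all large $r$, every learner therefore falls below $\alpha+\varepsilon$ on some choice of matchings. ∎

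**Remark A1 (Coverage).** Fix $r$ and $\delta$ as above. Add to all initial states a common label, drawn uniformly from $\Lambda$ values in each run. Draw the matchings independently for each label.

The $q$-functions are unchanged. Under any policy, a patient's trajectory has density at most $\min\{\gamma,1-\gamma\}^{-T}$ relative to the pilot, whatever the value of $\Lambda$. Yet $n$ runs contain the deployment label with probability at most $n/\Lambda$. Taking $\Lambda$ large replaces the pilot argument in Step 5, for any fixed $n$. So no sample size that depends only on $N$, $T$ and the coverage bound suffices to exceed $\alpha+\varepsilon$.

## A3. Proofs of the Propositions

**Proof of Proposition 1.** Use the construction in Step 1 of Section A2, with $m>\rho$ groups of $B$ patients, $\gamma=\rho/m$ and $T=m^2$. Group $j$ is *due* on the days congruent to $j$ modulo $m$.

On a due day, set $\zeta_t=1+1/m$. On other days, set $\zeta_t=1$ if the patient was called on the most recent due day, and $\zeta_t=1-1/\rho$ otherwise. The synergy is at most $(1-1/\rho)^{-1}\le\kappa$.

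Adding a call on a due day changes $F$ by at least $1+1/m-\gamma(m-1)/\rho=2/m$. Any other call adds $\zeta_t\ge0$. Thus no harm holds.

$\mathsf{DecompPI}$ always calls the due group. Each such call gains exactly $2/m$, except in the last $m$ days, when it gains at most $2$. Its improvement is at most $4Bm$. Calling group 1 every day gains at least $Bm(m-1)$. The ratio is at most $4/(m-1)$, which tends to zero. ∎

**Proof of Proposition 2.** The quantity $\rho a+b=\sigma+\rho\theta/\kappa+b$ increases from $\sigma$ to infinity. For $b\le b_0$, we have $f=1$, and $f\theta$ is increasing. For $b\ge b_0$,
$$\frac1{f\theta}=\kappa\Big(1+\frac1b\Big)(\sigma+b)+\frac\rho\kappa.$$
This decreases up to $\sqrt\sigma$ and increases afterward. So the maximizer is $\max\{b_0,\sqrt\sigma\}$, and $f=1$ exactly when it equals $b_0$.

If the maximizer is $\sqrt\sigma$, the display gives (3). If it is $b_0$, then $1-\sigma=b+\rho\theta/\kappa$. Hence $1+b^2-\sigma=\theta\,[\kappa(1+b)^2+\rho/\kappa]$, which again gives (3). ∎

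**Proof of Proposition 3.** (a) Let the state record current adherence and the running total. Let each day's noise be *up*, *down*, *receptive* or *neutral*, with probabilities $p$, $g$, $\tau$ and $1-p-g-\tau$. Up makes the patient adherent, and down makes the patient non-adherent. A call on a receptive day makes the patient adherent. Otherwise, adherence is unchanged.

Fix the noise. Each adherence indicator is then either constant or the indicator that some day in a fixed set received a call. Hence $X$ is monotone submodular in the calls, and no harm follows.

Now fix the pilot coins after day $t$ as well, and take $A\le A'$ before day $t$. Without a call on day $t$, the totals satisfy $X\le X'$. A call on day $t$ increases them by amounts $\Delta\ge\Delta'\ge0$. Comparing unit increments of $h$ gives
$$h(X'+\Delta')-h(X')\le\kappa\,[h(X+\Delta)-h(X)].$$
Averaging over future noise and coins yields $z^{A'}_t\le\kappa z^A_t$.

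(b) Let the state be the record so far. Generate adherence by comparing its probability with a uniform noise. Then $A\le A'$ gives coordinatewise ordered records, which proves no harm.

For synergy, we use an acyclic case of the closure property of Mossel and Roch (2010). Suppose $F(s,v)$ and $\pi(s)\in[0,1]$ are monotone submodular, with $v$ binary. The increment of $(1-\pi(s))F(s,0)+\pi(s)F(s,1)$ in a coordinate $e$ is
$$\big[(1-\pi(s))\Delta_eF(s,0)+\pi(s)\Delta_eF(s,1)\big]+\Delta_e\pi(s)\,\big[F(s+e,1)-F(s+e,0)\big].$$
The first term is nonnegative and nonincreasing in $s$, because $\Delta_eF$ is nonincreasing in both arguments and $\pi$ is nondecreasing. The second is a product of nonnegative, nonincreasing functions. Averaging out the last variable therefore preserves monotone submodularity.

Apply this backward to the adherence indicators and to the pilot's actions, for which $\pi\equiv\gamma$. Each $q_t$ is then monotone submodular in the record and the current action. Hence $z_t$ is nonincreasing in the record, and $\kappa=1$. ∎
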